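# The Window–Speed Law of Sparse Adaptive Learning with Symmetric Convex Penalties and Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sparsity-aware adaptive algorithms correct their estimate along the $q$ most recent regressors and then shrink it. This paper determines, up to logarithmic factors, how fast any such algorithm can be when the shrinkage comes from a convex penalty invariant under permutations and sign changes. A diffusion network of $K$ nodes, with doubly stochastic weights, learns an $s$-sparse vector in $\mathbb R^m$ from noiseless measurements with independent white Gaussian regressors. For $\log^4(2mK)\le s\le c_*m$, where $c_*$ is an absolute constant, the smallest worst-case time constant over all such algorithms and networks is

$$\min_{1\le r\le q}\Big\{r+\frac{\sqrt{ms}}{K}\,e^{-Kr/(4s)}+\sqrt{\frac mr}\,e^{-r/(4s)}\Big\},$$

within a factor $O(\log^2(2mK))$. The lower bound allows arbitrary data reuse and arbitrary tuning. An explicit soft-thresholding scheme attains it on a fully connected network. For a single node and polynomial sparsity, the polynomial slowdown ends exactly when the window reaches the Donoho–Tanner size $2s\log(m/s)$. We also obtain the single-node law for projections onto the exact $\ell_1$ ball, and show that reweighting removes the slowdown even with $q=1$.

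## I. Introduction

Batch $\ell_1$ minimization recovers a fixed $s$-sparse vector in $\mathbb R^m$ from about $2s\log(m/s)$ Gaussian measurements when $s\ll m$ [1]. Sparsity-aware adaptive filtering aims at a similar economy when the data arrive one at a time. The usual design alternates a data-driven correction with a shrinkage step. The correction may use one measurement [2], [3] or a sliding window of $q$ measurements [4].

Chouvardas, Slavakis, Kopsinis and Theodoridis [5] carried the sliding-window design to diffusion networks; see also [6]. Their scheme seeks speed through a longer window, cooperation, reweighted $\ell_1$ balls and a variable metric. They prove monotonicity, consensus and convergence, while the gains in speed are shown by simulation. This leaves a basic question: how much speed can a window and a network provide, and when are the other devices necessary?

We answer this question for symmetric convex penalties, in the noiseless Gaussian model and the sparsity range stated in the abstract. Speed is measured by the normalized area under the learning curve, in the worst case over the target and the initial estimate. For $s=m^\alpha$ with $0<\alpha<1$, and $q=2\beta s\log(m/s)$, the results read as follows, up to factors $m^{o(1)}$.

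- A single node that projects onto the $\ell_1$ ball of the exact radius has optimal time constant $s(m/s)^{(1-\beta)_+}$.
- With the best time-varying symmetric convex penalty, this becomes $s(m/s)^{(1-\beta)_+/2}$. Soft thresholding attains it.
- A fixed connected network of $K$ nodes, with suitable time-varying weights, reaches the order $s$ exactly when $\beta\ge\max\{1/K,(1-3\alpha)/(1-\alpha)\}$. Thus the windows add up perfectly when $s\ge m^{1/3}$. For sparser targets, each node needs a window of at least $2s\log(m/s^3)$, whatever the fixed $K$.
- A reweighted $\ell_1$ scheme, which is not symmetric, reaches the order $s$ with $K=q=1$.

The closest earlier results address different questions. Oymak, Recht and Soltanolkotabi [7] give sharp rates for batch projected gradient descent above the recovery threshold. Our concern is a stream of windows that may each lie below it. The transient analysis of zero-attracting filters in [8] treats particular recursions under simplifying assumptions. The lower bounds for Euclidean gradient methods in [9] use specially constructed losses, and the barrier for convex penalties in [10] concerns batch estimation. A dependence on $m$ also appears in the analysis of a decentralized batch Lasso solver [11]. Multistage mirror descent depends only logarithmically on $m$ [12], [13], so the limits proved here belong to the algorithmic family and are not information-theoretic. To our knowledge, the dependence of the optimal speed on the window length had not been determined.

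Sections II and III describe the model and the family. Section IV presents the optimal scheme and the main theorem. Section V treats zero initialization and reweighting. All proofs are in the Appendices.

## II. Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm, $x_S$ for the restriction of $x$ to an index set $S$, and $y_+=\max\{y,0\}$. The map $\mathrm{soft}(y,\theta)=\mathrm{sgn}(y)(|y|-\theta)_+$ acts on vectors entrywise. The letters $c,C$ denote positive absolute constants that may change from line to line, and

$$\Lambda:=\log(2mK).$$

At time $n\ge0$, node $k\in\{1,\dots,K\}$ receives $u_{k,n}\in\mathbb R^m$ and

$$d_{k,n}=u_{k,n}^Th^*,$$

where $h^*$ has at most $s$ nonzero entries. All nodes start from the same estimate $h_0$. The network error and the *time constant* of an algorithm are

$$\mathcal E_n:=\frac1K\sum_k\|h_{k,n}-h^*\|,\qquad \tau:=\sup\frac{\mathbb E\sum_{n\ge0}\mathcal E_n}{\mathcal E_0}.\tag{1}$$

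The supremum is over distinct $s$-sparse vectors $h_0,h^*$. Thus $\tau\ge1$ measures the recovery from an abrupt change of the system from $h_0$ to $h^*$. Any uniform guarantee $\mathbb E\mathcal E_n\le Be^{-n/T}\mathcal E_0$ implies $\tau\le B(T+1)$.

## III. Sliding-Window Algorithms in Diffusion Networks

Let $\mathcal J_n=\{\max(0,n-q+1),\dots,n\}$. A function is *symmetric* if it is invariant under permutations and sign changes of the coordinates. A *symmetric convex scheme* is any recursion

$$\phi_{k,n}=\sum_lc_{k,l}(n)h_{l,n},\qquad h_{k,n+1}=\phi_{k,n}+a_{k,n}-g_{k,n},\tag{2}$$

with the following properties.

- The matrices $[c_{k,l}(n)]$ are nonnegative and doubly stochastic.
- The correction $a_{k,n}$ lies in $\mathrm{span}\{u_{k,j}:j\in\mathcal J_n\}$.
- The vector $g_{k,n}$ is a subgradient, at $\phi_{k,n}$ or at $h_{k,n+1}$, of a proper symmetric convex function $f_{k,n}$.

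The weights, corrections and penalties may vary with $k$ and $n$. They may depend measurably on all the data and even on $h^*$.

**Remark 1:** A subgradient at $\phi_{k,n}$ gives a zero attractor, as in [2]. A subgradient at $h_{k,n+1}$ gives a proximal step or a projection. The correction covers LMS, affine projection and extrapolated hyperslab projections. In particular, (2) contains the scheme of [5] with doubly stochastic combiners, the identity metric and unweighted balls of arbitrary radii. It does not contain reweighted balls or proportionate metrics. ∎

For $K=1$, an *exact-ball scheme* is the special case $h_{n+1}=P_B(h_n+a_n)$, where $P_B$ is the projection onto $B=\{h:\|h\|_1\le\|h^*\|_1\}$. This is the radius recommended in [4] for the unweighted algorithm.

## IV. Proposed Algorithmic Scheme and Main Result

The scheme uses $c_{k,l}=1/K$ and a working window $r\le q$. Let $R=1$ if $r\le s$, and $R=\lceil C_1\Lambda\sqrt s\rceil$ otherwise. Let $b=r-R+1$, and let $\bar\chi$ be the mean norm of a standard Gaussian vector in $\mathbb R^b$. Set

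$$\delta=\frac1\Lambda,\qquad t=\frac{(1-2\delta)\bar\chi}{\sqrt s},\qquad \Gamma=b+\frac sK+\frac{\sqrt{ms}}Ke^{-Kt^2/4},\qquad M=\Big\lceil\frac{C_2\Gamma}{b\delta^2}\Big\rceil,\tag{3}$$

where $C_1,C_2$ are sufficiently large absolute constants. The following *epoch* is repeated indefinitely.

**Algorithm:**

1. Node 1 takes three new measurements and computes the Euclidean norm $\hat E$ of their residuals. Set $\mu=\hat E/\sqrt{M\Gamma}$ and $\nu=\mu/R$. Draw $I$ uniformly from $\{0,\dots,M-1\}$. Steps 2–4, called a *block*, are executed $I$ times.
2. The nodes hold their common estimate $x$ while each collects $b$ new measurements $(d_k,U_k)$. Node $k$ forms
$$v_k=\frac{U_k^T(d_k-U_kx)}{\|d_k-U_kx\|}.$$
3. Starting when the last of these measurements arrives, the nodes perform $R$ combine–adapt steps
$$h_k\leftarrow\mathrm{soft}(\phi_k+\nu v_k,\ \nu t').$$
Here $t'=0$ if $r\le s$, and $t'=t$ otherwise.
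4. The nodes combine once more and set $h_k\leftarrow\mathrm{soft}(\phi_k,\theta)$. Here $\theta=\mu t$ if $r\le s$, and $\theta=\nu(t+\max_k\|v_k\|_\infty)$ otherwise.

If a residual vector vanishes, then $x=h^*$ almost surely and the scheme stops. The scheme has the form (2), with window $b+R-1=r$. It needs no knowledge of $h^*$ beyond $s$. Apart from combining, it uses $O(m)$ operations per node and step, because $v_k$ can be accumulated as the data arrive. The nodes share only their estimates and a few scalars.

The normalization in Step 2 is that of the square-root Lasso [14], and the restarts follow the multistage idea of [12], [13]. Step 3 lets the nodes pool their directions without any node holding a large dense error.

**Assumptions.**

(a) The regressors $u_{k,n}$ are independent and distributed as $N(0,I_m)$.

(b) $\Lambda^4\le s\le c_*m$, where $c_*$ is a sufficiently small absolute constant. In particular, $\Lambda$ and $s$ are large.

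Define

$$F(r):=r+\frac{\sqrt{ms}}Ke^{-Kr/(4s)}+\sqrt{\frac mr}\,e^{-r/(4s)},\qquad F^*:=\min_{r\in\{1,\dots,q\}}F(r).\tag{4}$$

**Theorem 1:** Let (a) and (b) hold.

1. **Lower bound.** Every symmetric convex scheme, on every network, has $\tau\ge c\Lambda^{-2}F^*$.
2. **Attainment.** On the fully connected network, the Algorithm has $\tau\le C\Lambda^2F^*$ when $r$ minimizes $F$ over $r\le\min\{q,\lceil4s\Lambda\rceil\}$. Each epoch at least halves the expected error, from any initial estimate.
3. **Exact ball.** Let $K=1$ and $F_B^*=\min_{r\le q}\{r+me^{-r/(2s)}\}$. Every exact-ball scheme has $\tau\ge c\Lambda^{-3}F_B^*$, and an explicit one has $\tau\le C\Lambda^2F_B^*$.

**Proof:** See Appendices B and C. ∎

**Remark 2:** The first term of (4) is the time needed to fill the window. The second is the cost of the dense error that shrinkage cannot remove from the network average, and it depends on the pooled window $Kr$. The third is the same cost for a node's own estimate before combination, so it does not depend on $K$. ∎

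**Corollary 1:** Assume (a). Fix a connected undirected graph on $K$ nodes, $0<\alpha<1$ and $\beta>0$. Let $s=\lceil m^\alpha\rceil$ and $q=\lceil2\beta s\log(m/s)\rceil$. Let $\tau^*$ be the infimum of $\tau$ over symmetric convex schemes whose combination weights are supported on the graph. As $m\to\infty$,

$$\tau^*=m^{o(1)}\max\Big\{s\,(m/s)^{(1-K\beta)_+/2},\ (m/s)^{(1-\beta)/2}\Big\}.$$

Hence $\tau^*=s\,m^{o(1)}$ if and only if $\beta\ge\max\{1/K,\ (1-3\alpha)/(1-\alpha)\}$.

**Proof:** See Appendix C. ∎

## V. Zero Initialization and Reweighting

The lower bound in Theorem 1 uses an initial estimate close to $h^*$. The obstruction is also present from a zero start, for soft-thresholding schemes with bounded overshoot. In this case our constant in the exponent is not sharp.

**Theorem 2:** For every $A\ge1$ there is a constant $C_A$ with the following property. Let $K=1$, let (a) and (b) hold, and let $q+s\le s\log(m/s)/C_A$. Fix $h^*$ with $s$ entries equal to $\pm1$ and the others zero. With probability at least $1-1/m$, the following holds simultaneously for all sequences

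$$h_0=0,\qquad h_{n+1}=\mathrm{soft}(h_n+a_n,\theta_n),\qquad a_n\in\mathrm{span}\{u_j:j\in\mathcal J_n\},\quad\theta_n\ge0.$$

If $\|h_n\|\le A\|h^*\|$ for all $n\le T$ and $\|h_T-h^*\|\le\frac12\|h^*\|$, then

$$T\ge\sqrt{ms}\,\exp\Big(-\frac{C_A(q+s)}{4s}\Big).$$

**Proof:** See Appendix D. ∎

The reweighted penalty of [15], used in [4], [5], has weights proportional to $\tilde\epsilon/(|x_i|+\tilde\epsilon)$, where $x$ is an earlier estimate. Its two limiting forms are the plain $\ell_1$ norm ($\tilde\epsilon\to\infty$) and the $\ell_1$ norm of the entries outside the support of $x$ ($\tilde\epsilon\to0$).

**Theorem 3:** Let $K=q=1$, assume (a), and let $m>3s$. There is an explicit recursion of the form (2), whose penalties are multiples of these two limiting forms, with $\tau\le Cs\log(em/s)$. It needs no knowledge of $h^*$ beyond $s$.

**Proof:** See Appendix E. ∎

**Remark 3:** That recursion is a streaming arrangement of greedy pursuit, in the spirit of [16]–[18], and comparable rates are known for other algorithms [13]. Its purpose is the separation. Under (a) and (b), every symmetric convex scheme with $K=q=1$ has $\tau\ge c\Lambda^{-2}\sqrt{ms}$. Reweighting can therefore improve the speed by a power of $m/s$, and no tuning of an unweighted penalty can match it. ∎

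## VI. Conclusions

In the noiseless Gaussian model, the best worst-case time constant of symmetric convex sliding-window schemes is given by (4), up to logarithmic factors. The formula identifies the window at which the polynomial slowdown disappears and the extent to which cooperation can replace a long window. With shorter windows, a device outside this family is necessary, and reweighting suffices at a single node. The analysis does not cover tapped-delay-line regressors, steady-state error under noise, or the optimal dependence on the topology of a growing network.

## Appendix A: Gaussian Preliminaries

Let $G$ be a $p\times p'$ standard Gaussian matrix and $z$ a standard Gaussian vector. Let $Q\subset\mathbb R^{p'}$ be compact and contained in the centered ball of radius $\varrho$. Gordon's comparison inequalities [19] and Gaussian concentration give each of the following with probability at least $1-e^{-\xi^2/2}$:

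$$\min_{\|\lambda\|=1}\max_{y\in Q}\lambda^TGy\ \ge\ \mathbb E\max_{y\in Q}z^Ty-\varrho(\sqrt p+\xi),\tag{5}$$

$$\|G\|\le\sqrt p+\sqrt{p'}+\xi,\qquad\qquad \|z\|\le\sqrt p+\xi\quad(z\in\mathbb R^p).\tag{6}$$

We also use the standard bounds $\max\{b-1,b/2\}\le\bar\chi^2\le b$.

**Claim 1:** Let $U$ be a $b\times m$ standard Gaussian matrix, and fix $e\ne0$ with $\hat e=e/\|e\|$. On a possibly enlarged probability space,

$$U^TUe/\|Ue\|=z+(\chi-\zeta)\hat e,$$

where $z\sim N(0,I_m)$, $\zeta=z^T\hat e$, and $\chi$ is independent of $z$ and chi-distributed with $b$ degrees of freedom.

**Proof:** The component along $\hat e$ is $\chi=\|U\hat e\|$. Given $U\hat e$, the remaining component is standard Gaussian on $\hat e^\perp$. Add and subtract $\zeta\hat e$ for an independent $\zeta\sim N(0,1)$. ∎

**Claim 2:** Let $Z_0=0$ and $Z_{i+1}=(Z_i+\bar z_i-t)_+$, with independent $\bar z_i\sim N(0,1/K)$ and $t>0$. Then

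$$\mathbb EZ_i^2\le6e^{-Kt^2/2}/(Kt)^2.$$

**Proof:** This is Lindley's recursion. The variable $\sqrt KZ_i$ is distributed as the maximum, up to time $i$, of a unit-variance Gaussian walk with drift $-w$, where $w=t\sqrt K$. The exponential martingale bounds its tail at $y$ by $e^{-2wy}$, which suffices for $w\le1$. For $w\ge1$, the tail is at most

$$\sum_{l\ge1}e^{-(y+lw)^2/(2l)}\le3e^{-wy-w^2/2}.$$

Integrating against $2y\,dy$ gives the claim. ∎

## Appendix B: Proof of the Lower Bounds in Theorem 1

Fix $h^*$ with support $S$ of size exactly $s$. Put $\sigma=\mathrm{sgn}(h^*)$ and $\ell(x)=\sigma^Tx/s$.

### A. Two lemmas

The first lemma says that shrinking the zero coordinates forces at least as much shrinkage on the support.

**Lemma 1:** Let $f$ be symmetric and convex, $g\in\partial f(x)$, and $\|x-h^*\|_\infty<\frac12\min_{i\in S}|h_i^*|$. Then $g$ lies in the convex cone

$$\mathcal C:=\{g:\|g_{S^c}\|_\infty\le\ell(g)\}.$$

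**Proof:** Take $i\in S$ and $j\notin S$. Let $w$ have entry $\sigma_i$ at $i$, entry $\pm1$ at $j$, and zeros elsewhere. The reflection $x-(w^Tx)w$ is a signed permutation of $x$, so the subgradient inequality gives $(w^Tx)(w^Tg)\ge0$. Since $w^Tx>0$, we obtain $\sigma_ig_i\ge|g_j|$. Average over $i$. ∎

The second lemma says that a combination of few regressors is large on many coordinates. For $t\ge1$, define

$$N(t):=c_0\,m\,e^{-t^2/2}/t.$$

Here $c_0$ is an absolute constant such that $(m/2)\Pr(|z_1|\ge t+2/t)\ge2N(t)$ for all $t\ge1$. It exists by the usual lower bound on the Gaussian tail. Call $t$ *admissible* if $N(t)\ge100st^4$. In this Appendix and in Appendix D, $t$ is a free parameter, unrelated to (3).

**Lemma 2:** Let $t\ge1$ be admissible, $N=N(t)$, and $\sqrt p+\xi\le t\sqrt s$. Let $U$ be standard Gaussian with $m$ columns and at most $p$ rows. With probability at least $1-e^{-\xi^2/2}$, all $\lambda$, $g$ and $y=U^T\lambda-g$ satisfy

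$$t\|\lambda\|\le\|g_{S^c}\|_\infty+\min\Big\{\frac{\|y_{S^c}\|}{\sqrt N},\frac{\|y_{S^c}\|_1}N\Big\}.\tag{7}$$

**Proof:** Let $Q=\{w\in\mathbb R^{S^c}:\|w\|_1\le1,\ \|w\|_\infty\le1/N\}$. Its radius is at most $1/\sqrt N$. The number $X$ of indices $j\notin S$ with $|z_j|\ge t+2/t$ is binomial with mean at least $2N$. By Chebyshev's inequality, $X\ge N$ with probability at least $1-2/N$. In that case the vector with entries $\mathrm{sgn}(z_j)/X$ on those indices belongs to $Q$. Therefore

$$\mathbb E\max_{w\in Q}z^Tw\ge(t+2/t)(1-2/N)\ge t+1/t.$$

Also $(\sqrt p+\xi)/\sqrt N\le1/t$. By (5), for every $\lambda$ there is $w\in Q$ with $t\|\lambda\|\le w^T(y+g)_{S^c}$. Hölder's inequality gives (7). ∎

Put $t_0=(\sqrt p+\xi)/\sqrt s\le t$. By (6) applied to $U\sigma/\sqrt s$, we have $\ell(U^T\lambda)\le t_0\|\lambda\|$ for all $\lambda$, with the same probability. Combining this with (7), with probability at least $1-2e^{-\xi^2/2}$,

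$$\ell(y)\le\frac{t_0}t\min\Big\{\frac{\|y_{S^c}\|}{\sqrt N},\frac{\|y_{S^c}\|_1}N\Big\}\quad\text{for all }y=U^T\lambda-g\text{ with }g\in\mathcal C.\tag{8}$$

### B. The hard initial estimate

Consider a scheme with time constant $\tau$. We may assume $\tau\le m$, since $F^*,F_B^*\le3m$. Take $h_0=h^*-\eta\sigma$ with $\eta>0$. By Markov's inequality, with probability at least $1/2$,

$$\sum_n\mathcal E_n\le2\tau\eta\sqrt s.\tag{9}$$

On this event every $h_{k,n}$ and $\phi_{k,n}$ is within $2K\tau\eta\sqrt s$ of $h^*$. For small $\eta$, Lemma 1 then gives $g_{k,n}\in\mathcal C$ for all $k,n$. Set

$$H=\lceil5\tau\rceil,\quad r=\min\{q,H\},\quad L=\min\{\lceil s/K\rceil,\lceil\tau\rceil\},\quad\xi^2=2\log(16KH)\le C\Lambda.$$

Before time $H$, every window has at most $r$ elements. The first term of $F(r)$ satisfies $r\le6\tau$, and we now bound the other two.

We will apply (8) to at most $2KH$ fixed sets of regressors. The total failure probability is at most $1/4$, so we may fix an outcome on which all these inequalities and (9) hold. Write

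$$\bar h_n=\frac1K\sum_kh_{k,n},\qquad\psi_n=\ell(h^*-\bar h_n),\qquad Y_n=\|(\bar h_n)_{S^c}\|.$$

Then $\psi_0=\eta$, $\sum_n|\psi_n|\le2\tau\eta$, $Y_0=0$ and $Y_n\le\mathcal E_n$.

### C. The pooled term

If $Kr\ge4s\Lambda$, the second term of $F(r)$ is at most 1. Otherwise take $p=Kr+s$ and $t=t_0$. Assumption (b) gives $t^2\le Kr/s+C\le C\Lambda$, and hence

$$N=N(t)\ge c\Lambda^{-1/2}me^{-Kr/(2s)}.\tag{10}$$

Suppose first that $t$ is admissible. For $n\le H$, put $n^-=\max\{n-L,0\}$. Combination preserves the network average, so $\bar h_n-\bar h_{n^-}=U^T\lambda-g$ with $g\in\mathcal C$. Here $U$ has at most $K(L+r-1)\le p$ rows. By (8),

$$\psi_{n^-}-\psi_n\le(Y_n+Y_{n^-})/\sqrt N.\tag{11}$$

Among the first $\lceil4\tau/L\rceil$ consecutive intervals of length $L$, one has $\sum|\psi_n|\le L\eta/2$. Its last index $n_1$ is at most $H$. Summing (11) over $0\le n\le n_1$ gives

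$$\frac{L\eta}2\le L\eta-\sum_{n=n_1-L+1}^{n_1}\psi_n\le\frac{4\tau\eta\sqrt s}{\sqrt N}.$$

Thus $\tau\ge L\sqrt{N/s}/8$. Since $N\ge100s$, this forces $L<\tau$, so $L=\lceil s/K\rceil$. It follows that $\sqrt{sN}/K\le8\tau$.

Suppose now that $t$ is not admissible. Then $Kr\ge s$, because otherwise $t\le C$ and (b) would make $t$ admissible. Hence

$$\sqrt{sN}/K\le10t^2s/K\le C\Lambda r\le C\Lambda\tau.$$

In both cases, (10) bounds the second term of $F(r)$ by $C\Lambda^{5/4}\tau$.

### D. The local term

If $r\ge4s\Lambda$, the third term of $F(r)$ is at most 1. Otherwise take $p=r$ and $t=\max\{1,t_0\}$, so that $t^2\le r/s+C\le C\Lambda$.

If $t$ is admissible, apply (8) to $h_{k,n+1}-\phi_{k,n}$ and average over $k$. Combination does not increase the network error, so

$$\psi_n-\psi_{n+1}\le\frac{t_0}{t\sqrt N}(\mathcal E_n+\mathcal E_{n+1}).$$

Some $n\le H$ has $\psi_n\le\eta/2$. Summing up to that time and using (9),

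$$\tau\ge\frac{t\sqrt N}{8(\sqrt r+\xi)}\ge c\Lambda^{-1/2}\sqrt{\frac mr}\,e^{-r/(4s)}.$$

If $t$ is not admissible, then $r\ge s$ as before. The third term is then at most $C\sqrt{tN/s}\le Ct^{5/2}\le C\Lambda^{5/4}\tau$.

We have shown that $F(r)\le C\Lambda^{5/4}\tau$ for some $r\le q$. This proves item 1.

### E. The exact ball

Here $K=1$, and we may assume $r<4s\Lambda$. Since $h_n\in B$, we have $\|(h_n)_{S^c}\|_1\le\sqrt s\,\mathcal E_n$. Repeat Part C with the $\ell_1$ bound in (8). For admissible $t$ this gives $\tau\ge LN/(8s)=N/8$. Otherwise $N\le100st^4\le C\Lambda^2\tau$. By (10),

$$r+me^{-r/(2s)}\le C\Lambda^{5/2}\tau,$$

which proves the lower bound in item 3. ∎

## Appendix C: Proof of the Upper Bounds and of Corollary 1

Let $r_0=\lceil4s\Lambda\rceil$. Since $F(r_0)\le r_0+2$ and $F(r)\ge r$, the chosen $r$ satisfies $F(r)\le3F^*$. By (b), $R-1\le C\delta r$, so $b\ge(1-C\delta)r\ge r/2$. Moreover $c\,b/s\le t^2\le5\Lambda$.

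### A. One block

Let $x$ and $x'$ be the common estimates before and after a block. Put $e=h^*-x$, $\hat e=e/\|e\|$ and $S=\mathrm{supp}(h^*)$. By Claim 1,

$$v_k=z_k+\kappa_k\hat e,\qquad\mathbb E\kappa_k=\bar\chi,\qquad\mathbb E\kappa_k^2=b+1,$$

where the $z_k$ are independent standard Gaussian vectors, independent of the past. Let $\bar v,\bar z,\bar\kappa$ denote averages over the nodes, and put $\hat t=t'+\theta/\mu$.

**Lemma 3:** For each coordinate $j$ and either choice of sign,

$$|x_j'-x_j-\mu\bar v_j|\le\mu\hat t,\qquad\pm x_j'\le\big((\pm x_j)_++\mu(\pm\bar v_j-t)\big)_+.\tag{12}$$

Furthermore, $(\mathbb E\hat t^2)^{1/2}\le(1-\delta)\bar\chi/\sqrt s$.

**Proof:** The first inequality holds because the thresholds in a block add up to $\mu\hat t$. If $r\le s$, then $x'=\mathrm{soft}(x+\mu\bar v,\mu t)$ and $\hat t=t$, and the remaining assertions follow.

Let $r>s$. One repetition of Step 3 sends coordinate $j$ of the network average from $y$ to at most

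$$f(y):=\frac1K\sum_k\big(y+\nu(v_{k,j}-t)\big)_+.$$

This function is nondecreasing and equals $y+\nu(\bar v_j-t)$ for $y\ge\theta$. Hence the excess $w=(y-\theta)_+$ becomes at most $(w+\nu(\bar v_j-t))_+$. After $R$ repetitions it is at most $((x_j)_++\mu(\bar v_j-t))_+$. By Step 4, $x_j'$ is at most this excess. The other sign is symmetric.

Finally, $b\ge s/2\ge\Lambda$, so Gaussian concentration bounds the $L^2$ norm of $\max_k\|v_k\|_\infty$ by $C\sqrt b$. The $L^2$ norm of $\theta/\mu$ is therefore at most $C\sqrt b/R$. This is at most $\delta\bar\chi/\sqrt s$ when $C_1$ is large. ∎

### B. One epoch

Condition on $\mu$, and imagine that all $M$ blocks are run. For $j\notin S$, start $Z_j^\pm$ at zero and update it after each block by

$$Z_j^\pm\leftarrow\big(Z_j^\pm+\mu(\pm\bar z_j-t)\big)_+.$$

Put $Z_j=\max\{Z_j^+,Z_j^-\}$. By Claim 2, at every block,

$$\mathbb E\|Z\|\le C\mu\sqrt m\,\frac{e^{-Kt^2/4}}{Kt}\le\frac{C\mu\Gamma}{\sqrt b}.\tag{13}$$

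Our Lyapunov function ignores errors inside these intervals. Let $D_j=|e_j|$ for $j\in S$. For $j\notin S$, let $D_j$ be the distance from $x_j$ to $[-Z_j^-,Z_j^+]$. Put $V=\sum_jD_j^2$. Primes denote values after the block.

Take $j\notin S$ with $x_j\ge0$; the other case is symmetric. Then $\hat e_j\le0$, and (12) gives

$$x_j'\le(Z_j^+)'+(D_j-\mu\bar\kappa|\hat e_j|)_+,\qquad-x_j'\le(Z_j^-)'+\mu|\bar\kappa\hat e_j|.$$

Consequently

$$(D_j')^2\le D_j^2-2\mu\bar\kappa D_j|\hat e_j|+2\mu^2\bar\kappa^2\hat e_j^2.$$

On $S$, the first inequality in (12) and the bound on $\hat t$ give, conditionally on the past,

$$\mathbb E\|e_S'\|^2\le\|e_S\|^2-2\mu\bar\chi\sum_{j\in S}D_j|\hat e_j|+2\mu(1-\delta)\bar\chi\|e\|+C\mu^2(b+s/K).$$

Now $\sum_jD_j|\hat e_j|\ge\|e\|-\|Z\|$. Adding the two estimates and using (13),

$$\mathbb EV'\le\mathbb EV-2\mu\delta\bar\chi\,\mathbb E\|e\|+C\mu^2\Gamma.\tag{14}$$

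If the scheme has stopped, then $V=V'=0$ and $e=0$, so (14) is unaffected.

Let $e^i$ be the error after $i$ blocks. Initially $V=\|e^0\|^2$. The ratio $\hat E/\|e^0\|$ is chi-distributed with three degrees of freedom. Its mean is at most 2, and the mean of its reciprocal is at most 1. Summing (14) and then averaging over $\mu$,

$$\sum_{i<M}\mathbb E\|e^i\|\le\frac{C\sqrt{M\Gamma}}{\delta\sqrt b}\|e^0\|\le\frac M2\|e^0\|,\tag{15}$$

provided $C_2$ is large. Since $I$ is uniform, the epoch at least halves the expected error.

### C. Errors inside a block

We claim that, given $\mu$ and $e$, the expected sum of $\mathcal E_n$ over a block is at most

$$Cr\big(\|e\|+\mu\Gamma/\sqrt b\big)+C\mu\sqrt{m\Lambda}\,e^{-t^2/4}.\tag{16}$$

A block lasts $r+1$ steps, and the error equals $\|e\|$ while data are collected. If $r\le s$, there is one intermediate estimate, with expected error at most $\|e\|+2\mu\sqrt m$. As $t\le1$ in this case, (16) follows.

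Let $r>s$, so that $t\ge c$ and $s\le2b$. On $S$, each intermediate estimate differs from $x$ by at most $C\mu\sqrt b\le C\mu\Gamma/\sqrt b$ in expected norm.

For a coordinate outside $S$, write $z_k$ for the corresponding scalar entry. Compare Step 3 with the recursion

$$y_0=0,\qquad y_{i+1}=\frac1K\sum_k\mathrm{soft}(y_i+\nu z_k,\nu t).$$

Soft thresholding is 1-Lipschitz. So after repetition $i+1$, coordinate $j$ at node $k$ has magnitude at most

$$|x_j|+\Big(\frac\mu K\sum_l|\kappa_l|+\nu|\kappa_k|\Big)|\hat e_j|+|y_i|+\nu(|z_k|-t)_+.\tag{17}$$

To bound $y_i$, put

$$W=t+\max_k|z_k|,\qquad P^\pm=\frac1K\sum_k\big(\pm(z_k-t)\big)_+,\qquad X=\min\{1,P^+/P^-\}.$$

Let $f$ be the majorant from Lemma 3, with $z_k$ in place of $v_{k,j}$. For $0\le y\le\nu W$,

$$f(y)-y=\nu P^+-\frac1K\sum_k\min\{\nu(t-z_k)_+,y\}\le\nu P^+-\frac{yP^-}W.$$

If $\bar z<t$, then $P^+<P^-$ and $f(\nu WX)\le\nu WX$. If $\bar z\ge t$, then $X=1$, and $f(y)=y+\nu(\bar z-t)$ for $y\ge\nu W$. In both cases, monotonicity gives

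$$y_i\le\nu WX+\mu(\bar z-t)_+.$$

A symmetric bound holds for $-y_i$.

Next, $\mathbb EX^2\le Ce^{-t^2/2}$. For $K\le4$, this holds because $X=0$ unless some $z_k>t$. For $K>4$, we have $P^-\ge t-\bar z\ge t/2$ outside an event of probability at most $e^{-Kt^2/8}\le e^{-t^2/2}$. Also $\mathbb E(P^+)^2\le Ce^{-t^2/2}$ by Jensen's inequality.

Since $t^2\le5\Lambda$, the event $W>C\sqrt\Lambda$ contributes at most $e^{-t^2/2}$ to $\mathbb EW^2$, for a large $C$. Using Claim 2 for the term $(\bar z-t)_+$, we obtain

$$(\mathbb Ey_i^2)^{1/2}\le C\nu\sqrt\Lambda\,e^{-t^2/4}+C\mu\frac{e^{-Kt^2/4}}{Kt}.$$

Insert this in (17), take Euclidean norms over the coordinates, and sum over the $R\le r$ repetitions. Since $R\nu=\mu$, this proves (16).

### D. The time constant

By (3), $\mathbb E\mu\,\Gamma/\sqrt b\le C\|e^0\|$, $M\,\mathbb E\mu\le C\|e^0\|/(\delta\sqrt b)$ and $rM\le C\Gamma/\delta^2$. Sum (16) over the blocks using (15), and then sum the geometric series over epochs. This gives

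$$\tau\le C\Lambda^2\big(\Gamma+\sqrt{m/r}\,e^{-t^2/4}\big).\tag{18}$$

It remains to compare (18) with $F(r)$. We have $t^2\ge(1-C\delta)r/s-1/s$. For $0\le w\le m$ and $y\ge0$,

$$we^{-(1-C\delta)y}\le C'(we^{-y}+1),\tag{19}$$

as one sees by treating $y\le2\Lambda$ and $y>2\Lambda$ separately. This bounds the last term of (18) by $CF(r)$. When $K\le s$, it does the same for the last term of $\Gamma$.

When $K>s$, we have $Kt^2\ge cr$. The last term of $\Gamma$ is then at most $\sqrt m\,e^{-cr}\le C\sqrt{m/r}\,e^{-r/(4s)}$, because $s$ is large. Finally, $s/K\le CF(r)$: use the first term of $F$ if $r\ge s/K$, and the second otherwise. This proves item 2.

### E. The exact ball

Take $K=R=1$, $b=r$ and $\Gamma=b+s+me^{-t^2/2}$, with $t$ and $M$ as in (3). Project the initial estimate onto $B$, and replace Steps 3–4 by $x'=P_B(x+\mu v)$.

Let $g$ equal $t\,\mathrm{sgn}(h_j^*)$ on $S$, and equal $z_j$ clipped to $[-t,t]$ outside $S$. Then $g$ is normal to $B$ at $h^*$, so $h^*=P_B(h^*+\mu g)$. Nonexpansivity gives $\|e'\|\le\|e-\mu(v-g)\|$. Moreover,

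$$\mathbb E\,e^T(v-g)\ge(\bar\chi-t\sqrt s)\|e\|\ge\delta\bar\chi\|e\|,\qquad\mathbb E\|v-g\|^2\le C\Gamma.$$

Thus (14) holds with $V=\|e\|^2$, and so does (15). There are no intermediate estimates, so $\tau\le C\Lambda^2\Gamma$. By (19), and since $s\le C(r+me^{-r/(2s)})$, we have $\Gamma\le C(r+me^{-r/(2s)})$. Minimizing over $r$ completes item 3. ∎

### F. Proof of Corollary 1

On a connected graph, the exact average can be formed in at most $K^2$ doubly stochastic steps. Root a spanning tree at a leaf, and merge children into parents from the bottom up. If a parent and a child hold the means of $p$ and $p'$ values, apply to that pair the matrix

$$\frac1{p+p'}\begin{bmatrix}p&p'\\p'&p\end{bmatrix}.$$

After $K-1$ steps the root holds the global mean. Remove it and repeat on the remaining nodes, whose mean is the same.

Use this procedure for each combination in Steps 3–4. It never increases $\mathcal E_n$ and lengthens a block by a factor of at most $K^2$. The window constraint holds with $b=r-(R-1)K^2\ge(1-C_K\delta)r$. Hence item 2 remains valid for large $m$, with constants depending on $K$.

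The last two terms of $F$ decrease in $r$. Also $F(r)\ge cs/K$ for every $r$, and $q=s\,m^{o(1)}$. Therefore $F^*=m^{o(1)}F(q)$, and substituting $q$ gives the formula. ∎

## Appendix D: Proof of Theorem 2

We may assume $T\le m$. Set

$$\omega=\frac1{2048A^2},\quad p=q+s,\quad\xi^2=2\log(2m^2),\quad t=\frac{2(\sqrt p+\xi)}{\omega\sqrt s},\quad\epsilon=2A\sqrt{\frac s{N(t)}}.$$

Then $t^2\le CA^4(q+s)/s$. For large $C_A$, the hypothesis on $q$ makes $t$ admissible and $\epsilon\le\omega$.

For each $n_1\le m$, consider the at most $p$ regressors used in the $s$ steps before $n_1$. Apply Lemma 2 to this matrix and (6) to its columns in $S$. All these events hold with probability at least $1-1/m$.

Write $|x|_S=\|x_S\|/\sqrt s$ and $h_{n+1}=h_n+a_n-g_n$, where $g_n\in\theta_n\partial\|\cdot\|_1(h_{n+1})$. For an interval $[n_0,n_1)\subset[0,T)$ of length at most $s$, let $w=\sum a_n=U^T\lambda$ and $\Theta=\sum\theta_n$. By (7) and the overshoot bound, $t\|\lambda\|\le\Theta+\epsilon$. Then (6) gives

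$$|w|_S\le\omega(\Theta+\epsilon),\qquad|h_{n_1}-h_{n_0}|_S\le2\Theta+\epsilon.\tag{20}$$

Let $\varphi$ be the Huber function: $\varphi(0)=0$, and $\varphi'(y)$ is $y$ clipped to $[-1,1]$. Put $\Psi(x)=\frac1s\sum_{i\in S}\varphi(x_i)$. Then $\Psi(h_0)=0$. The mean magnitude of $h_T$ on $S$ is at least $1/2$, so Jensen's inequality gives $\Psi(h_T)\ge1/8$.

Suppose that $\Psi(h_{n_1})\ge1/16$, and let $\pi_i=\varphi'(h_{n_1,i})$ for $i\in S$. Since $\varphi(y)\le|y\varphi'(y)|$ and $|\pi_i|\le1$, the Cauchy–Schwarz inequality gives

$$\frac1s\sum_{i\in S}|\pi_i|\ge\frac1{256A^2}=8\omega.$$

Move backwards from $n_1$, and stop at the first $n_0$ for which $\Theta\ge\omega$, or $n_1-n_0=s$, or $n_0=0$. For every $n\in[n_0,n_1)$, the thresholds on $[n+1,n_1)$ add up to less than $\omega$. By (20), $|h_{n_1}-h_{n+1}|_S\le3\omega$.

We have $\varphi'(h_{n+1,i})g_{n,i}=\theta_n|\varphi'(h_{n+1,i})|$, and $\varphi'$ is 1-Lipschitz. Hence

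$$\frac1s\sum_{i\in S}\pi_ig_{n,i}\ge(8\omega-6\omega)\theta_n.$$

Convexity of $\Psi$ and (20) now give

$$\Psi(h_{n_1})-\Psi(h_{n_0})\le\omega(\Theta+\epsilon)-2\omega\Theta=\omega(\epsilon-\Theta).$$

If $\Theta\ge\omega$, this is nonpositive. Otherwise it is at most $\omega\epsilon$, and the interval has length $s$ or begins at 0.

Repeat this construction from $n_1=T$ until $\Psi$ falls below $1/16$. We obtain $1/16\le(T/s+1)\omega\epsilon$. Since $\omega\epsilon\le1/32$,

$$T\ge\frac s{32\omega\epsilon}\ge\sqrt{sN(t)}.$$

This is the stated bound once $C_A$ is large enough. ∎

## Appendix E: Proof of Theorem 3

An epoch starts from a $2s$-sparse estimate $x$, with $e=h^*-x\ne0$ and $S=\mathrm{supp}(h^*)$. It has four stages.

*Accumulation.* For $n_1=\lceil Cs\log(em/s)\rceil$ steps, add $(d_n-u_n^Tx)u_n/(n_1\sqrt m)$ without shrinking. The expected distance from $x$ stays at most $\|e\|$. By Claim 1, the total increment is a positive multiple of $v=z+(\chi-\zeta)\hat e$, with $n_1$ degrees of freedom.

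*Selection.* Soft-threshold only the entries outside $\mathrm{supp}(x)$, so that the largest $s$ of them survive. This does not increase the distance from $x$. The new support $\mathcal T$ almost surely contains $\mathrm{supp}(x)$, and $|\mathcal T|\le3s$.

Let $\mathcal M=S\setminus\mathcal T$ and $\mathcal F=\mathcal T\setminus(S\cup\mathrm{supp}(x))$. Then $|\mathcal M|\le|\mathcal F|\le s$, so $\|v_{\mathcal M}\|\le\|v_{\mathcal F}\|=\|z_{\mathcal F}\|$. It follows that

$$\chi\,\frac{\|h^*_{\mathcal T^c}\|}{\|e\|}\le|\zeta|+2\max_{|\mathcal A|\le s}\|z_{\mathcal A}\|.$$

By (6) and a union bound, the right side has mean at most $C\sqrt{s\log(em/s)}$. It is independent of $\chi$, and $\mathbb E\chi^{-1}\le(n_1-2)^{-1/2}$. A large constant in $n_1$ therefore gives $\mathbb E\|h^*_{\mathcal T^c}\|\le\|e\|/16$.

*Fitting.* Run LMS with step size $\gamma=1/(3s+2)$, thresholding the entries outside $\mathcal T$ back to zero. If $\rho$ is the norm of the error on $\mathcal T$, one step gives

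$$\mathbb E\rho'^2=(1-2\gamma)\rho^2+\gamma^2\big((|\mathcal T|+2)\rho^2+|\mathcal T|\,\|h^*_{\mathcal T^c}\|^2\big)\le(1-\gamma)\rho^2+\gamma\|h^*_{\mathcal T^c}\|^2.$$

After $n$ steps, the expected total error is thus at most $2(1-\gamma)^{n/2}\|e\|+\|e\|/8$. This is at most $\|e\|/4$ for $n=\lceil Cs\rceil$.

*Pruning.* Soft-threshold all entries at the $(2s+1)$-th largest magnitude $\theta$. At least $s+1$ entries outside $S$ have magnitude at least $\theta$, so $\theta\sqrt s$ is at most the current error. Pruning therefore at most doubles the error, and it leaves a $2s$-sparse vector.

Each epoch halves the expected error and contributes at most $Cs\log(em/s)\|e\|$ to the expected sum in (1). Summing over the epochs proves the theorem. ∎
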